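# A Square-Root Law for On-Policy Gradient Estimation in Smooth Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

For unknown deterministic dynamics, Munos (2006) showed that, under an excitation condition, one trajectory yields the policy gradient as the time-step $\Delta$ tends to $0$. He left stochastic dynamics open. We determine what replaces the single trajectory in that case. Our setting has additive Brownian noise on $\mathbb R^d$, finitely many actions, a known smooth policy and terminal reward, and an unknown drift with given bounds on all its derivatives. The data are $n$ continuously observed trajectories of the current policy, and $1/\Delta$ is at most polynomial in $n$.

Averaging likelihood ratio estimates gives a variance of order $1/(n\Delta)$. We construct an estimate whose bias is below any prescribed power $n^{-\beta}$ and whose variance is $1/n+1/(n^2\Delta)$, up to a factor $n^{o(1)}$. We prove that no estimate does better when $\beta>1$, whereas for $\beta<1$ the optimal variance is $n^{-1+o(1)}$. Hence $\Delta^{-1/2+o(1)}$ trajectories are necessary and sufficient to combine a bias $O(\Delta)$ with a bounded variance. The lower bounds are worst-case over an explicit family of drifts. They assume a non-degenerate policy score and a reward whose slope in one direction is bounded below by a positive constant.

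**Keywords:** reinforcement learning, policy gradient, controlled diffusion, likelihood ratio method, variance explosion, bias-variance trade-off, lower bound

## 1. Introduction and Statement of the Problem

Let the state $X_t\in\mathbb R^d$ follow

$$dX_t=f(t,X_t,u_t)\,dt+dW_t,\qquad X_0=0, \tag{1}$$

where $W$ is a standard Brownian motion and the control takes values in a finite set $U$. Fix a horizon $T$, a time-step $\Delta=T/N$, and the times $t_k=k\Delta$. At each $t_k$ with $k<N$, an action $u_k$ is drawn from a policy $\pi_\alpha(\cdot|t_k,X_{t_k})>0$ and held on $[t_k,t_{k+1})$. The **performance measure** is $\mathbb E[r(X_T)]$.

We want its derivative at a given $\alpha$. We take $\alpha$ scalar, since a vector parameter can be treated coordinate by coordinate from the same data. Write $\pi=\pi_\alpha$, and assume that $l=\partial_\alpha\log\pi_\alpha$ is bounded, uniformly near the given $\alpha$. Put

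$$l_k:=l(t_k,X_{t_k},u_k),\qquad S_t:=\sum_{k<N:\ t_k\le t}l_k .$$

By the likelihood ratio identity (Williams, 1992), the **policy gradient** is

$$g^\Delta(f)=\mathbb E_f[r(X_T)S_T]. \tag{2}$$

It lies within $O(\Delta)$ of its continuous-time limit (Proposition 6).

Call a function *regular* if it is bounded together with each of its derivatives in $(t,x)$. We assume throughout that $\pi$, $l$ and $\nabla r$ are regular. A class $\mathcal F$ of drifts is *admissible* if its members are regular, with bounds depending only on the order of the derivative.

**What may the agent use?** The agent knows the policy, $r$, $\Delta$, and an admissible class containing $f$. It observes $n$ independent trajectories $(X^i_t,u^i_t)_{0\le t\le T}$ generated by $\pi$. An *estimate* is any measurable, possibly randomized, function $G$ of these data. It may fit a critic or a model along the way.

Over many gradient steps, independent fluctuations average out and systematic errors do not. We therefore keep bias and variance apart, and study

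$$\mathcal V(n,\Delta,\varepsilon):=\inf\Big\{\sup_{f\in\mathcal F}\operatorname{Var}_f[G]\ :\ \sup_{f\in\mathcal F}\big|\mathbb E_f[G]-g^\Delta(f)\big|\le\varepsilon\Big\}.$$

**Does a baseline suffice?** Take $d=T=1$, $U=\{-1,1\}$, $\pi_\alpha(\pm1)=(1\pm\alpha)/2$ at $\alpha=0$, $f=u$ and $r(x)=x$. Then $l_k=u_k$ and $X_1=\Delta S_1+W_1$. For any square-integrable baselines $B_k$ known before $u_k$ is drawn,

$$\sum_k u_k(X_1-B_k)=1+\int_0^1S_t\,dW_t+\sum_ku_k\Big(W_{t_k}-B_k+2\Delta\sum_{j<k}u_j\Big).$$

The last two terms are orthogonal, and the integral has variance $(N+1)/2$. The average of $n$ independent copies thus has variance at least $1/(2n\Delta)$. The cause is the noise that arrives after each action, which no such baseline can remove.

**Main result.** The lower bounds require that, for some $\kappa>0$ and all $(t,x)$,

$$\partial_{x_1}r(x)\ge\kappa,\qquad I(t,x):=\sum_u\pi(u|t,x)\,l(t,x,u)^2\ge\kappa. \tag{3}$$

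The example above satisfies (3). Under (3), Section 4 constructs an admissible class $\mathcal F_*$ that does not depend on $n$ or $\Delta$. Any class defined by large enough bounds on the successive derivatives contains it.

**Theorem 1** *Let $\mathcal F$ be admissible and fix $A,\beta,\eta>0$. There exist $n_0$ and $\Delta_0>0$ such that the following holds whenever $n\ge n_0$ and $n^{-A}\le\Delta\le\Delta_0$.*

*(a) We have*

$$\mathcal V(n,\Delta,n^{-\beta})\le n^{\eta}\Big(\frac1n+\frac1{n^2\Delta}\Big).$$

*If $\beta<1$, then $\mathcal V(n,\Delta,n^{-\beta})\le n^{-1+\eta}$.*

*(b) Assume (3) and $\mathcal F\supset\mathcal F_*$. Then $\mathcal V(n,\Delta,n^{-\beta})\ge n^{-1-\eta}$. If $\beta>1$, then*

$$\mathcal V(n,\Delta,n^{-\beta})\ge n^{-\eta}\Big(\frac1n+\frac1{n^2\Delta}\Big).$$

For fine time-steps, the exponent of the optimal variance therefore jumps as the tolerated bias crosses $1/n$.

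**Corollary 2** *Let $\mathcal F\supset\mathcal F_*$ be admissible, assume (3), and fix $\gamma>0$. As $\Delta\to0$, the smallest $n$ with $\mathcal V(n,\Delta,\Delta^\gamma)\le1$ is*

$$n=\Delta^{-\min(\gamma,\,1/2)+o(1)}.$$

**Proof** The function $\mathcal V$ is non-increasing in $n$ and $\varepsilon$. Apply Theorem 1 with $\beta=\gamma/s$, $A>1/s$ and $\eta$ small. If $0<s<\min(\gamma,1/2)$ and $n=\lfloor\Delta^{-s}\rfloor$, part (b) gives $\mathcal V\to\infty$. If $s>\min(\gamma,1/2)$ and $n=\lceil\Delta^{-s}\rceil$, part (a) gives $\mathcal V\to0$. ■

**Remark 3** *The lower bounds concern data from the current policy, as in Munos (2006). They do not cover finite differences in $\alpha$, or holding actions for longer than $\Delta$. They also place no further obstacle on the mean squared error, which is at most $n^{-1+o(1)}$ by part (a) with $\beta=1/2$.*

**Earlier work.** When the dynamics are known, Yang and Kushner (1991) and Gobet and Munos (2005) give gradient formulas directly in continuous time. When they are unknown, Munos (2006) exhibits the variance explosion of the likelihood ratio estimate on an example, and Park et al. (2021) prove it for that estimate in general noisy environments. The actor-critic formula of Jia and Zhou (2022) has bias $O(\Delta)$ and bounded variance when the value function is supplied (Jia et al., 2025). With a learned critic, the critic's error enters the guarantees (Hernandez et al., 2026).

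In discrete time, Huang and Jiang (2020) and Kallus and Uehara (2020) give Cramér-Rao type bounds and doubly robust estimates. Such bounds scale as $1/n$ and do not capture the second term in Theorem 1. To our knowledge, the rate $1/(n^2\Delta)$ is new both as an upper and as a lower bound, and so is the transition at bias $1/n$.

Several of our tools are borrowed. The main algorithm is related to martingale control variates (Newton, 1994), which need the Brownian increments that our agent cannot observe. The lower bound uses the inequality of Barankin (1949); see Derumigny and Schmidt-Hieber (2023) for related bias-variance inequalities. The idea of hiding a non-polynomial quantity on an event of probability about $1/n$ comes from entropy estimation (Paninski, 2003; Wu and Yang, 2016).

**Outline of the paper.** Section 2 establishes three properties of the discretized process. Section 3 describes the algorithms and proves part (a). Section 4 constructs the hard systems and proves part (b). The longer proofs are in the Appendices.

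## 2. The Discretized Stochastic Process

Constants $c,C>0$ may change from line to line. They may depend on $d$, $T$, $U$, the policy, $r$, $\mathcal F$ and any fixed exponents, but never on $n$, $\Delta$, or the member of $\mathcal F$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Integrands without arguments are evaluated at $(t,X_t,u_t)$.

Let $\mathcal G_k$ be the history up to $t_k$, just before $u_k$ is drawn, and let $S_k^-:=\sum_{j<k}l_j$. The average drift and its derivative in $\alpha$ are

$$b:=\sum_u\pi f,\qquad a:=\sum_u\pi\,l\,f .$$

Let $dx_t=b(t,x_t)dt+dW_t$ with $x_0=0$, and let $v(t,x):=\mathbb E[r(x_T)|x_t=x]$. Then

$$\partial_tv+b\cdot\nabla v+\tfrac12\operatorname{tr}\nabla^2v=0,\qquad v(T,\cdot)=r. \tag{4}$$

Differentiating the flow in $x$, and using (4) for time derivatives, shows that $\nabla v$ is regular, uniformly over $\mathcal F$. The continuous-time policy gradient is

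$$g(f):=\mathbb E\int_0^T(a\cdot\nabla v)(t,x_t)\,dt. \tag{5}$$

### 2.1 An Averaging Result

The following is a standard estimate; compare Jia et al. (2025).

**Proposition 4** *Let $\varphi(t,x,u)$ be regular. For $t\in[t_k,t_{k+1})$,*

$$\mathbb E[\varphi(t,X_t,u_k)\,|\,\mathcal G_k,u_k]=\varphi(t_k,X_{t_k},u_k)+O(\Delta).$$

*If $\sum_u\pi\varphi=0$, then for every $k$ and every $p<\infty$,*

$$\mathbb E\Big[\int_{t_k}^{t_{k+1}}\!\varphi\,dt\,\Big|\,\mathcal G_k\Big]=O(\Delta^2),\qquad \Big|\mathbb E\int_0^{t_k}\!\varphi\,dt\Big|\le C\Delta,\qquad\Big\|\int_0^{t_k}\!\varphi\,dt\Big\|_p\le C\sqrt\Delta .$$

*The constants depend on $\varphi$ only through its regularity bounds.*

**Proof** The first claim is Itô's formula. Averaging it over $u_k$ gives the second, and summing gives the third. The integrals over single steps, centered conditionally, are martingale differences of size $O(\Delta)$. Azuma's inequality then gives the last claim. ■

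### 2.2 The Score Seen from the State

The $l_k$ are bounded and $\mathbb E[l_k|\mathcal G_k]=0$. For any square-integrable Brownian integral $M$, we have $\mathbb E[l_kM_T]=\mathbb E[l_kM_{t_k}]=0$, and so

$$\mathbb E[S_TM_T]=0. \tag{6}$$

Azuma's inequality gives $\mathbb P(|S_t|\ge y)\le2e^{-c\Delta y^2}$. Splitting on the event $S_t^2>C\log n/\Delta$ shows that, for $n\ge2$ and any random variable $Z\in[0,1]$,

$$\mathbb E[S_t^2Z]\le\frac C\Delta\Big(\mathbb E[Z]\log n+\frac1n\Big). \tag{7}$$

Although $S_t$ can be of order $\Delta^{-1/2}$, the part of it that the state reveals stays bounded in $L^2$. Put $Y_t:=\int_0^ta\cdot dW$. The next result is proved in Appendix A.

**Proposition 5** *For every $k$ and every square-integrable $\varphi(X_{t_k})$,*

$$\big|\mathbb E[(S_k^--Y_{t_k})\,\varphi(X_{t_k})]\big|\le C\sqrt\Delta\,\|\varphi(X_{t_k})\|_2 .$$

*Moreover, $\|\mathbb E[S_t|X_t,u_t]\|_2\le C$ for all $t<T$.*

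### 2.3 Representation of the Gradient

Let $\hat f$ be any member of $\mathcal F$, with associated functions $\hat b,\hat a,\hat v$. Trajectories are still generated by $f$.

**Proposition 6** *With $J:=\int_0^T\nabla\hat v\cdot(f-\hat b)\,dt$, we have*

$$g^\Delta(f)=\mathbb E[S_TJ]=\mathbb E\int_0^TS_t\,\nabla\hat v\cdot(f-\hat b)\,dt. \tag{8}$$

*Furthermore, $|g^\Delta(f)-g(f)|\le C\Delta$.*

**Proof** Itô's formula and (4) give $r(X_T)=\hat v(0,0)+J+\int_0^T\nabla\hat v\cdot dW$. Then (8) follows from (2), (6) and the martingale property of $S$.

Now take $\hat f=f$, and write $S_t=S_k^-+l_k$ on $[t_k,t_{k+1})$. Given $\mathcal G_k$, the mean of $\int_{t_k}^{t_{k+1}}\nabla v\cdot(f-b)\,dt$ is a function of $X_{t_k}$ of size $O(\Delta^2)$. By Proposition 5 and $\|Y_{t_k}\|_2\le C$, the terms $S_k^-$ contribute $O(\Delta)$ in total. By Proposition 4, the terms $l_k$ contribute $\mathbb E\int_0^T(a\cdot\nabla v)(t,X_t)\,dt+O(\Delta)$.

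Finally, the function $\tilde v(t,x):=\mathbb E[\int_t^T(a\cdot\nabla v)(s,x_s)\,ds\,|\,x_t=x]$ is regular, and $\tilde v(0,0)=g(f)$. Itô's formula and Proposition 4 give

$$\mathbb E\int_0^T(a\cdot\nabla v)(t,X_t)\,dt-g(f)=\mathbb E\int_0^T\nabla\tilde v\cdot(f-b)\,dt=O(\Delta).\qquad ■$$

## 3. Reinforcement Learning Algorithms

In this section the agent has two independent batches of $n\ge2$ trajectories each. The first gives a preliminary model, and the second gives the gradient estimate.

### 3.1 Least-Squares Approximation of the Dynamics

Fix $\theta>0$ and $B\ge1$, and let $Q_n:=[0,T]\times[-\log n,\log n]^d$. Divide $Q_n$ into $O(n^{\theta/2}\log^dn)$ boxes of side at most $n^{-\theta/(2d+2)}$. Let $\Phi$ be the space of real functions of $(t,x,u)$ that vanish outside $Q_n$ and, for each $u$, are polynomials of degree at most $\lceil(2d+2)B/\theta\rceil$ on each box. Its dimension satisfies

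$$D\le Cn^\theta .$$

For $f\in\mathcal F$, Taylor expansion at the centers of the boxes gives $\phi_f\in\Phi^d$ with $|f-\phi_f|\le Cn^{-B}$ on $Q_n\times U$. The drift is bounded, so $(t,X_t)$ lies outside $Q_n$ with probability at most $Ce^{-c\log^2n}$. Therefore

$$\mathbb E\,|f-\phi_f|^2(t,X_t,u_t)\le Cn^{-2B}. \tag{9}$$

Round the Taylor coefficients to multiples of $1/n$, and keep one member of $\mathcal F$ for each pattern that occurs. This defines a finite set $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le CD\log n$. Every $f\in\mathcal F$ is within $C/n$ of some member of $\mathcal N$ on $Q_n\times U$.

Let $\hat f$ maximize over $\mathcal N$ the criterion

$$\ell(\phi):=\sum_{i=1}^n\Big(\int_0^T\phi(t,X^i_t,u^i_t)\cdot dX^i_t-\frac12\int_0^T|\phi(t,X^i_t,u^i_t)|^2dt\Big),$$

computed on the first batch. For fixed $\phi$, put $\delta(\phi)^2:=\mathbb E_f\int_0^T|\phi-f|^2dt$. Appendix B proves the following bound.

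**Proposition 7** *We have $\mathbb E[\delta(\hat f)^2]\le CD\log n/n$.*

We will also use the fact that, for fixed $\hat f$,

$$\mathbb E\int_0^T\big(|\hat b-b|^2+|\hat a-a|^2\big)dt\le C\big(\delta(\hat f)^2+\Delta\big). \tag{10}$$

Indeed, the integrand is at most $C\sum_u\pi|\hat f-f|^2$, and Proposition 4 applies to $|\hat f-f|^2-\sum_u\pi|\hat f-f|^2$.

### 3.2 The Projection Algorithm

Formula (8) is exact for every $\hat f$, but it contains the unknown $f\,dt$. Substituting $dX_t$ brings back the noise and the variance $1/(n\Delta)$. Substituting $\hat f\,dt$ creates a bias.

Instead, we regress the increments across trajectories at each instant. This keeps the drift almost exactly and removes all but a fraction $D/n$ of the noise variance. The regression weights are known before the increments occur, so the remaining noise is a martingale, and by (6) it creates no bias.

1. Compute $\hat f$ from the first batch, and solve (4) with $\hat b$ to obtain $\hat v$.

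2. On the second batch, let $H_t$ be the orthogonal projection of $\mathbb R^n$ onto
$$\big\{(\phi(t,X^i_t,u^i_t))_{i\le n}:\phi\in\Phi\big\}.$$

3. Return
$$G:=\frac1n\sum_{i=1}^nS^i_T\int_0^T\nabla\hat v(t,X^i_t)\cdot\Big(\sum_{j=1}^nH^{ij}_t\,dX^j_t-\hat b(t,X^i_t)\,dt\Big). \tag{11}$$

**Proposition 8** *For every $f\in\mathcal F$, the estimate (11) satisfies*

$$|\mathbb E[G]-g^\Delta(f)|\le\frac{Cn^{-B}}\Delta,\qquad\operatorname{Var}[G]\le C\log^2n\,\Big(\frac1n+\frac D{n^2\Delta}\Big)+\frac{Cn^{-2B}}{\Delta^2}.$$

The proof is in Appendix C.

### 3.3 A Corrected Actor-Critic Estimate

If a bias slightly above $1/n$ is acceptable, Proposition 5 suggests replacing the past scores by an estimate of $Y$. This is a continuous-time version of the doubly robust construction of Kallus and Uehara (2020). On one trajectory, set

$$\hat Y_t:=\int_0^t\hat a\cdot(dX_s-\hat b\,ds),\qquad\Gamma:=\sum_{k<N}(l_k+\hat Y_{t_k})\int_{t_k}^{t_{k+1}}\nabla\hat v\cdot(dX_t-\hat b\,dt).$$

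Let $G'$ be the average of $\Gamma$ over the second batch. Appendix D proves the following.

**Proposition 9** *For every $f\in\mathcal F$, both $|\mathbb E[G']-g^\Delta(f)|$ and $\operatorname{Var}[G']$ are at most $C(D\log n/n+\Delta)$.*

### 3.4 Proof of Theorem 1(a)

Split the data into two batches of size $\lfloor n/2\rfloor$. Proposition 8 with $\theta<\eta$ and $B=A+\beta+1$ gives the first bound for large $n$.

Now let $\beta<1$, and take $\theta<\min(\eta,1-\beta)$. If $\Delta>1/n$, the same estimate has variance at most $Cn^{\theta-1}\log^2n$. If $\Delta\le1/n$, Proposition 9 bounds both the bias and the variance of $G'$ by $Cn^{\theta-1}\log n$. ■

## 4. A Family of Hard Problems

Assume (3). We construct a curve of systems along which the law of a trajectory is almost affine, while the gradient is far from every polynomial of a given degree. The systems differ appreciably only in a region that a trajectory reaches with probability slightly below $1/n$.

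### 4.1 The Systems

Fix a smooth non-decreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\Psi(t,y):=\mathbb E\,\chi(y+\sqrt{T-t}\,\xi)$, with $\xi$ standard normal. For $R>0$ and $m\in[0,1/2]$, define

$$w(t,x):=\Psi(t,x_1-R)-\Psi(0,-R),\qquad h_m:=1+mw,$$

$$f_{m,R}(t,x,u):=\Big(\partial_{x_1}\log h_m(t,x)+\chi(x_1-R)\,\frac{l(t,x,u)}{I(t,x)}\Big)e_1, \tag{12}$$

where $e_1$ is the first basis vector. For this system, $b=\nabla\log h_m$ and $a=\chi(x_1-R)e_1$. The function $h_m$ takes values in $[1/2,3/2]$ and satisfies

$$\partial_th_m+\tfrac12\operatorname{tr}\nabla^2h_m=0,\qquad h_m(0,0)=1. \tag{13}$$

Let $\mathcal F_*$ consist of all the $f_{m,R}$, together with the systems $\bar f_s:=s\,(l/I)\,e_1$ for $s\in[0,1]$. Since $\Psi$ and $l/I$ are regular, $\mathcal F_*$ is admissible.

For an even integer $\nu\ge2$, define the finite difference

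$$\mathsf D_\nu F:=\sum_{j=0}^\nu(-1)^j\binom\nu jF\Big(\frac j{2\nu}\Big)$$

of a function $F$ of $m$. It vanishes on polynomials of degree less than $\nu$.

Fix $\theta\in(0,1/2]$, and choose $R$ so that

$$\rho:=e^{-R^2/(2T)}=n^{-1-2\theta}.$$

Write $\mathbb E_m$ for the expectation under $f_{m,R}$. Let $\Lambda_m$ be the density of $n$ trajectories under $f_{m,R}$ with respect to their law under $f_{0,R}$. Appendices E and F prove the next two results.

**Proposition 10** *For large $n$, $\big|\mathsf D_\nu[m\mapsto g(f_{m,R})]\big|\ge c\,n^{-1-4\theta}$.*

**Proposition 11** *We have $\mathbb E_0[(\mathsf D_\nu\Lambda)^2]\le C(\Delta+n^{-2\theta\nu})$.*

### 4.2 Proof of Theorem 1(b)

Let $G$ have bias at most $n^{-\beta}$ and variance at most $\mathsf v<\infty$ on $\mathcal F_*$.

**The term $1/n$.** We chain the inequality of Chapman and Robbins (1951). For $\bar f_s$, we have $b=0$, $a=se_1$ and $\partial_{x_1}v\ge\kappa$. Hence $g(\bar f_1)-g(\bar f_0)\ge\kappa T$. By Proposition 6, the means of $G$ under these two systems differ by at least $\kappa T/2$, once $n$ is large and $\Delta_0$ is small.

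Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. For consecutive endpoints $s,s'$, Girsanov's formula bounds the second moment of the likelihood ratio of $n$ trajectories by $e^{Cn(s-s')^2}\le C$. By Cauchy-Schwarz, consecutive means of $G$ differ by at most $C\sqrt{\mathsf v}$. Summing gives

$$\mathsf v\ge c/n. \tag{14}$$

**The term $1/(n^2\Delta)$.** Let $\beta>1$. Choose $\theta\in(0,1/2]$ with $1+5\theta\le\beta$ and $8\theta<\eta$. Then choose an even $\nu$ with $2\theta\nu\ge A$.

If $\Delta>n^{-1-5\theta}$, then (14) already gives $\mathsf v\ge cn^{-2-5\theta}/\Delta$.

Otherwise, Proposition 6 gives $|\mathbb E_m[G]-g(f_{m,R})|\le Cn^{-1-5\theta}$ for all $m$. By Proposition 10, for large $n$,

$$c\,n^{-1-4\theta}\le\big|\mathsf D_\nu[m\mapsto\mathbb E_mG]\big|=\big|\mathbb E_0\big[(G-\mathbb E_0G)\,\mathsf D_\nu\Lambda\big]\big|\le C\sqrt{\mathsf v\Delta}.$$

The equality uses $\mathbb E_0[\mathsf D_\nu\Lambda]=0$. The last step uses Cauchy-Schwarz, Proposition 11, and $n^{-2\theta\nu}\le\Delta$.

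In both cases $\mathsf v\ge cn^{-2-8\theta}/\Delta$. Together with (14), this proves the claim. ■

## 5. Conclusion

With additive noise and smooth unknown dynamics, $\Delta^{-1/2+o(1)}$ on-policy trajectories give a gradient estimate with bias $O(\Delta)$ and bounded variance. Averaged likelihood ratios can require order $\Delta^{-1}$. Under (3), the exponent $1/2$ cannot be improved in the worst case.

Several questions remain. We have not located the transition more finely than $n^{-1+o(1)}$, nor treated a noise that depends on the control. The hard systems act at distance of order $\sqrt{\log n}$ from the initial state, so bounded state spaces may behave differently. Finally, our bounds count trajectories only, and the search over $\mathcal N$ is not computationally efficient.

## Appendix A. Proof of Proposition 5

Let $\lambda_j$ be the conditional mean of $l_j$ given $\mathcal G_j$ and the state path on $[t_j,t_{j+1}]$. By the formulas of Girsanov and Bayes,

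$$\lambda_j=\frac{\sum_u\pi_ul_ue^{z_u}}{\sum_u\pi_ue^{z_u}},\qquad z_u:=\int_{t_j}^{t_{j+1}}f(t,X_t,u)\cdot dX_t-\frac12\int_{t_j}^{t_{j+1}}|f(t,X_t,u)|^2dt,$$

where $\pi_u$ and $l_u$ are evaluated at $(t_j,X_{t_j})$.

As a function of $z$, this ratio vanishes at $0$, has gradient $(\pi_ul_u)_u$ there, and has uniformly bounded second derivatives. Also, $z_u$ equals $f(t_j,X_{t_j},u)\cdot(W_{t_{j+1}}-W_{t_j})$ up to an error $O(\Delta)$ in $L^4$. So $\lambda_j$ equals $a(t_j,X_{t_j})\cdot(W_{t_{j+1}}-W_{t_j})$ up to $O(\Delta)$ in $L^2$. Since $a$ is Lipschitz,

$$\|\lambda_j-(Y_{t_{j+1}}-Y_{t_j})\|_2\le C\Delta.$$

These errors are martingale differences for $(\mathcal G_j)$. Therefore $\|\sum_{j<k}\lambda_j-Y_{t_k}\|_2\le C\sqrt\Delta$.

For $j<k$, the Markov property makes $\mathbb E[\varphi(X_{t_k})|\mathcal G_{j+1}]$ a function of $X_{t_{j+1}}$. Hence $\mathbb E[l_j\varphi(X_{t_k})]=\mathbb E[\lambda_j\varphi(X_{t_k})]$, and the first claim follows by Cauchy-Schwarz.

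For the second claim, let $t\in[t_k,t_{k+1})$ and let $Z$ be a square-integrable function of $(X_t,u_k)$. Then $\mathbb E[Z|\mathcal G_k]$ is a function of $X_{t_k}$ with norm at most $\|Z\|_2$. Since $S_t=S_k^-+l_k$ and $\|Y_{t_k}\|_2\le C$, the first claim gives $|\mathbb E[S_tZ]|\le C\|Z\|_2$. Take $Z=\mathbb E[S_t|X_t,u_t]$.

## Appendix B. Proof of Proposition 7

We use the usual exponential-moment argument for likelihood estimates, as in Zhang (2006). Fix $\phi\in\mathcal N$. One trajectory contributes $M-\langle M\rangle/2$ to $\ell(\phi)-\ell(f)$, where

$$M=\int_0^T(\phi-f)\cdot dW,\qquad\langle M\rangle=\int_0^T|\phi-f|^2dt\le C.$$

By Cauchy-Schwarz,

$$\mathbb E\,e^{M/4-\langle M\rangle/8}\le\big(\mathbb E\,e^{M/2-\langle M\rangle/8}\big)^{1/2}\big(\mathbb E\,e^{-\langle M\rangle/8}\big)^{1/2}\le e^{-c\delta(\phi)^2}.$$

The last step holds because the first factor equals $1$, and $e^{-y/8}\le1-cy$ on a bounded interval of $y\ge0$.

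By independence, $\mathbb E\exp\big(\tfrac14(\ell(\phi)-\ell(f))+cn\delta(\phi)^2\big)\le1$. Summing over $\mathcal N$ and applying Jensen's inequality gives

$$\tfrac14\mathbb E[\ell(\hat f)-\ell(f)]+cn\,\mathbb E[\delta(\hat f)^2]\le\log|\mathcal N|.$$

Some fixed $\phi^*\in\mathcal N$ has $\delta(\phi^*)^2\le C/n^2$. Thus

$$\mathbb E[\ell(\hat f)-\ell(f)]\ge\mathbb E[\ell(\phi^*)-\ell(f)]=-\tfrac n2\,\delta(\phi^*)^2\ge-C,$$

and the result follows.

## Appendix C. Proof of Proposition 8

We condition on the first batch until the last step. A superscript $i$ denotes evaluation along trajectory $i$. Substituting (1) into (11) gives $G=G_1+G_2+G_3$, with

$$G_1=\frac1n\sum_iS^i_TJ^i,\qquad G_2=\frac1n\sum_iS^i_TM^i_T,\qquad M^i_t:=\sum_j\int_0^tH^{ij}_s\,\nabla\hat v^i\cdot dW^j_s,$$

$$G_3=\frac1n\sum_iS^i_T\int_0^T\nabla\hat v^i\cdot\Big(\sum_jH^{ij}_tf^j-f^i\Big)dt.$$

The matrix $H_t$ is bounded and progressively measurable for the joint filtration of the second batch, and (6) holds in that filtration. Hence $\mathbb E[G_2]=0$. By (8), $\mathbb E[G_1]=g^\Delta(f)$.

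### C.1 The Term $G_1$

Write $J=J'+J''$, where $J'=\int_0^T\nabla\hat v\cdot(b-\hat b)\,dt$ and $J''=\int_0^T\nabla\hat v\cdot(f-b)\,dt$.

Proposition 4 gives $\|J''\|_4\le C\sqrt\Delta$. Since $\|S_T\|_4\le C/\sqrt\Delta$, we get $\|S_TJ''\|_2\le C$. The variable $J'$ is bounded, and $\|J'\|_2^2\le C(\delta(\hat f)^2+\Delta)$ by (10). Using (7) and the independence of the trajectories,

$$\operatorname{Var}[G_1]\le\frac{C\log n}n\Big(1+\frac{\delta(\hat f)^2+1/n}\Delta\Big). \tag{15}$$

### C.2 The Term $G_2$

Summation by parts gives

$$nG_2=\sum_{i,k}l^i_kM^i_{t_k}+\sum_i\int_0^TS^i_t\,dM^i_t. \tag{16}$$

The terms of the first sum are pairwise orthogonal, because the $l_k^i$ are centered and independent across $i$ given the joint past. Also $\sum_{i,j}(H_t^{ij})^2=\operatorname{tr}H_t\le D$, so $\sum_i\mathbb E[(M^i_{t_k})^2]\le CD$. The first sum therefore has second moment at most $CD/\Delta$.

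By the Itô isometry, the second sum has second moment

$$\sum_{q=1}^d\int_0^T\mathbb E|H_ty_{q,t}|^2dt,\qquad y_{q,t}:=\big(S^i_t\,\partial_{x_q}\hat v(t,X^i_t)\big)_{i\le n}.$$

Fix $q$ and $t$, and condition on $\mathcal Z:=(X^i_t,u^i_t)_{i\le n}$. Then $H_t$ is fixed, and the coordinates of $y=y_{q,t}$ remain independent. Since $H_t$ is an orthogonal projection,

$$\mathbb E\big[|H_ty|^2\,\big|\,\mathcal Z\big]\le\big|\mathbb E[y|\mathcal Z]\big|^2+\sum_iH^{ii}_t\,\mathbb E[y_i^2|\mathcal Z].$$

The first term has mean at most $Cn$ by Proposition 5. The second has mean at most $C\sum_i\mathbb E[H^{ii}_t(S^i_t)^2]$. As $H_t^{ii}\in[0,1]$ and $\sum_iH_t^{ii}\le D$, inequality (7) bounds this by $CD\log n/\Delta$. Hence

$$\mathbb E[G_2^2]\le C\Big(\frac1n+\frac{D\log n}{n^2\Delta}\Big). \tag{17}$$

### C.3 The Term $G_3$

A projection gives the best approximation from its range, so

$$\sum_i\Big|\sum_jH^{ij}_tf^j-f^i\Big|^2\le\sum_i|\phi_f^i-f^i|^2 .$$

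With $|S^i_T|\le C/\Delta$, Cauchy-Schwarz and (9) give $\|G_3\|_2\le Cn^{-B}/\Delta$.

The conditional mean of $G_1+G_2$ is $g^\Delta(f)$, whatever the first batch. The bias is therefore $\mathbb E[G_3]$, and the variance of $G_1+G_2$ is the mean of its conditional variance. Averaging (15) and (17) over the first batch, with Proposition 7, completes the proof.

## Appendix D. Proof of Proposition 9

Condition on the first batch, and put $\epsilon^2:=\delta(\hat f)^2+\Delta$. We have

$$\hat Y_{t_k}-Y_{t_k}=\int_0^{t_k}(\hat a-a)\cdot dW+\int_0^{t_k}\hat a\cdot(b-\hat b)\,dt+\int_0^{t_k}\hat a\cdot(f-b)\,dt .$$

By (10) and Proposition 4, $\|\hat Y_{t_k}-Y_{t_k}\|_2\le C\epsilon$.

Let $\varphi_k:=\mathbb E[\int_{t_k}^{t_{k+1}}\nabla\hat v\cdot(f-\hat b)\,dt\,|\,\mathcal G_k]$, which is a function of $X_{t_k}$. By Proposition 4, replacing $f$ by $b$ changes it by $O(\Delta^2)$. Then (10) gives $\sum_k\|\varphi_k\|_2\le C\epsilon$.

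The Brownian integrals in $\Gamma$ have mean zero. By (8) and Proposition 5,

$$|g^\Delta(f)-\mathbb E[\Gamma]|=\Big|\sum_k\mathbb E[(S_k^--\hat Y_{t_k})\varphi_k]\Big|\le C(\sqrt\Delta+\epsilon)\sum_k\|\varphi_k\|_2\le C\epsilon^2 .$$

Since $\|l_k+\hat Y_{t_k}\|_2\le C$, the Itô isometry gives $\mathbb E[\Gamma^2]\le C$.

Now remove the conditioning. The bias of $G'$ is at most $C\mathbb E[\epsilon^2]$, and its variance is at most $C/n+C\mathbb E[\epsilon^4]$. As $\epsilon$ is bounded, Proposition 7 gives both claims.

## Appendix E. Proof of Proposition 10

Write $\partial$ for $\partial_{x_1}$. By (13), the averaged diffusion of $f_{m,R}$ is the Doob transform of Brownian motion by $h_m$. Its law at time $t$ has density $h_m(t,\cdot)$ with respect to that of $W_t$. With $Z:=x+W_{T-t}$, its value function is

$$v_m(t,x)=\frac{\mathbb E[h_m(T,Z)r(Z)]}{h_m(t,x)}=v_0(t,x)+\frac{mK(t,x)}{h_m(t,x)},\qquad K(t,x):=\operatorname{Cov}\big(\chi(Z_1-R),r(Z)\big).$$

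The function $K$ is bounded because $r$ is Lipschitz. By (3), $\mathbb E[r(Z)|Z_1]-\kappa Z_1$ is non-decreasing in $Z_1$. Two non-decreasing functions of one random variable have non-negative covariance. Gaussian integration by parts then gives

$$K\ge\kappa\operatorname{Cov}\big(\chi(Z_1-R),Z_1\big)=\kappa(T-t)\,\partial w\ge0. \tag{18}$$

Write $\chi_R(x)=\chi(x_1-R)$. With all functions evaluated at $(t,W_t)$, formula (5) becomes

$$F(m):=g(f_{m,R})=\int_0^T\mathbb E\Big[\chi_R\Big(h_m\,\partial v_0+m\,\partial K-\frac{m^2}{1+mw}K\,\partial w\Big)\Big]dt .$$

The first two terms are affine in $m$. For even $\nu\ge2$, the $\nu$th derivative of $m^2/(1+mw)$ is $\nu!\,w^{\nu-2}/(1+mw)^{\nu+1}\ge0$. By (18) and $h_m\le3/2$,

$$-F^{(\nu)}(m)\ge c\int_0^T(T-t)\,\mathbb E\big[\chi_R\,w^{\nu-2}(\partial w)^2\big]dt .$$

Choose $\tau\in(0,T)$ with $T/(T-\tau)<1+\theta$. Restrict this non-negative integrand to $t\in[T-\tau,T-\tau/2]$ and $x_1-R\in[1,2]$. On that set:

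- $\chi_R=1$.
- $\Psi(t,x_1-R)\ge1/2$, so $w\ge1/4$ for large $R$.
- $\partial w\ge c$, uniformly in $R$, because $\partial_y\Psi$ is continuous and positive for $t<T$.

Bounding the Gaussian density from below gives, for all $m\in[0,1/2]$ and large $n$,

$$-F^{(\nu)}(m)\ge c\exp\Big(-\frac{(R+2)^2}{2(T-\tau)}\Big)\ge c\rho^{1+\theta}\ge c\,n^{-1-4\theta}.$$

Finally, $\mathsf D_\nu F=(2\nu)^{-\nu}F^{(\nu)}(m^*)$ for some $m^*\in[0,1/2]$, by the mean value theorem for finite differences.

## Appendix F. Proof of Proposition 11

All norms and expectations are taken under $f_{0,R}$.

### F.1 One Trajectory

Let $L_m$ be the likelihood ratio of one trajectory, and let $b_m=\nabla\log h_m$. The policy factors cancel, so Girsanov's formula gives

$$\log L_m=\int_0^Tb_m\cdot(dX_t-f_{0,R}\,dt)-\frac12\int_0^T|b_m|^2dt .$$

By (13) and Itô's formula, $d\log h_m(t,X_t)=b_m\cdot dX_t-\frac12|b_m|^2dt$. Hence

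$$L_m=h_m(T,X_T)\,e^{-\Xi_m},\qquad\Xi_m:=\int_0^Tb_m\cdot f_{0,R}\,dt. \tag{19}$$

Let $E$ be the event that the first coordinate of $X$ reaches $R$. Until then $X=W$, so $\mathbb P(E)\le e^{-R^2/(2T)}=\rho$.

The variable $\Xi_m$ is bounded and vanishes outside $E$. Its integrand is regular, uniformly in $m$ and $R$, and has zero average under $\pi$. By Hölder's inequality and Proposition 4,

$$\mathbb E[\Xi_m^2]\le\|\Xi_m\|_{2/\theta}^2\,\mathbb P(E)^{1-\theta}\le C\Delta\rho^{1-\theta}\le C\Delta/n,$$

since $(1+2\theta)(1-\theta)\ge1$.

Let $\zeta$ be the centered version of $\chi_R(X_T)$, and $\omega_m$ the centered version of $h_m(T,X_T)(e^{-\Xi_m}-1)$. Since $\mathbb E[L_m]=1$, formula (19) gives

$$L_m=1+m\zeta+\omega_m,\qquad n\|\zeta\|_2^2\le n^{-2\theta},\qquad n\|\omega_m\|_2^2\le C\Delta. \tag{20}$$

### F.2 The Whole Batch

We compare $\Lambda_m=\prod_i(1+m\zeta^i+\omega_m^i)$ with $P_m:=\prod_i(1+m\zeta^i)$. Expand both products over subsets of $\{1,\dots,n\}$. Terms belonging to different subsets are orthogonal, because the factors are centered and independent.

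Put $z:=\|\zeta\|_2+\|\omega_m\|_2$, so that $nz^2\le C$. For a subset of size $j$, telescoping shows that the two corresponding terms differ by at most $jz^{j-1}\|\omega_m\|_2$ in $L^2$. Therefore

$$\|\Lambda_m-P_m\|_2^2\le\sum_{j\ge1}\frac{n^j}{j!}\,j^2z^{2j-2}\|\omega_m\|_2^2\le Cn\|\omega_m\|_2^2\le C\Delta .$$

In $P_m$, a subset of size $j$ carries the factor $m^j$, which $\mathsf D_\nu$ annihilates when $j<\nu$. For all $j$, $|\mathsf D_\nu m^j|\le2^\nu$. By orthogonality and (20),

$$\|\mathsf D_\nu P\|_2^2\le4^\nu\sum_{j\ge\nu}\frac{(n\|\zeta\|_2^2)^j}{j!}\le Cn^{-2\theta\nu}.$$

The result follows from $\|\mathsf D_\nu\Lambda\|_2\le\|\mathsf D_\nu P\|_2+2^\nu\sup_m\|\Lambda_m-P_m\|_2$.
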